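# The Geometry of Constant Factor Exposure in Long-Short Relative Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Cui showed that a pseudo-arbitrage on a restricted market state space may sell short, but not with constant weights. A long-short fund, however, is usually asked to fix its factor exposures rather than its weights. This paper determines which exposures a pseudo-arbitrage can hold constant.

Long-only portfolios reach the convex hull of the factor loadings. We prove that long-short pseudo-arbitrages reach, up to closure, exactly the *theta body* of the loadings, a semidefinite relaxation of that hull, and we identify the attainable boundary points. Short selling therefore gives no new exposure if and only if the loadings form a two-level configuration.

We then measure how much market uncertainty a constant exposure tolerates. For one factor and any number of stocks we find the exact critical radius of the state space, and three stocks suffice at every smaller radius. For several factors, under a nondegeneracy condition, barycentric scaling by $\varepsilon$ makes the attainable set grow like $\varepsilon^{-1/2}$, with an explicit limit shape. No smoothness is assumed, and the obstructions also apply to history-dependent strategies.

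## 1 Introduction

### 1.1 Background

Consider a market of $n\ge2$ stocks whose weights $\mu(0),\mu(1),\dots$ lie in the open unit simplex $\Delta^{(n)}$. Let $H=\{w\in\mathbb R^n:\sum_iw_i=1\}$. We work in the discrete-time setting of Pal and Wong [9], as extended to short sales by Xu and Cui [12].

A *market state space* is a nonempty open convex set $K$ with $\overline K\subset\Delta^{(n)}$. A portfolio $\pi:K\to H$ is *bankruptcy-proof* if $\langle\pi(p),q/p\rangle>0$ for all $p,q\in K$. Its value relative to the market is given by
$$
V_\pi(0)=1,\qquad V_\pi(t+1)=V_\pi(t)\Big\langle\pi(\mu(t)),\frac{\mu(t+1)}{\mu(t)}\Big\rangle .
$$
Such a portfolio is a *pseudo-arbitrage* on $K$ if $V_\pi$ is bounded away from zero uniformly over all paths in $K$, and tends to infinity along some path in $K$.

**Convention.** Topological notions in the simplex are relative to $H$. Products, quotients and functions of vectors in $\mathbb R^n$ are coordinatewise. We write $\mathbf 1=(1,\dots,1)$, $[x]=x/\sum_ix_i$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\operatorname{ri}$ denotes relative interior. Faces of a polytope are nonempty and include the polytope itself.

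Functional generation of portfolios is due to Fernholz [4]. Pal and Wong [9] proved that long-only pseudo-arbitrages are generated by concave functions. Karatzas and Ruf [7] developed an additive form of generation that admits short positions, and Itkin and Larsson [6] studied robust growth under the long-only constraint. Xu and Cui [12] carried the characterization of [9] over to bankruptcy-proof portfolios. They also showed that a constant-weighted portfolio with a short position is never a pseudo-arbitrage [12, Corollary 2.1]. Their later papers concern the shape of the long-only region [13] and worst-case growth under restricted dynamics [14].

The closest work on factor exposure is that of Strong [11, Section 5], who immunizes a functionally generated portfolio against chosen market risks in continuous time. That framework does not require concavity, which is the source of every obstruction found here. The idea of matching a first moment while keeping a second moment positive goes back to Redington's immunization of bond portfolios [10]. Theta bodies originate in the work of Lovász [8] on graphs and were defined for general point sets by Gouveia, Parrilo and Thomas [5]. To our knowledge, they have not previously been connected with relative arbitrage.

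### 1.2 Constant Exposure Assumption

**Assumption 1.1 (Fixed Loadings).** Stock $i$ carries a fixed vector $f_i\in\mathbb R^r$ of factor loadings, where $r\ge1$. The polytope $P=\operatorname{conv}\{f_1,\dots,f_n\}$ has nonempty interior.

The loadings may be betas, durations or sector indicators. The condition on $P$ only removes redundant factors.

**Definition 1.1 (Attainable Exposure).** A vector $m\in\mathbb R^r$ is *attainable on $K$* if some pseudo-arbitrage $\pi$ on $K$ satisfies
$$
\sum_{i=1}^n\pi_i(p)f_i=m\qquad\text{for all }p\in K .
$$
The set of such vectors is denoted by $\mathcal E(K)$.

For instance, when $f_i$ is the beta of stock $i$, the statement $0\in\mathcal E(K)$ says that a beta-neutral pseudo-arbitrage exists on $K$.

### 1.3 Geometric Motivation: The Long-Only Case

A concave function $\Phi:K\to(0,\infty)$ *generates* $\pi$ if
$$
\Phi(q)\le\Phi(p)\,\langle\pi(p),q/p\rangle\qquad\text{for all }p,q\in K. \tag{1.1}
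$$

**Theorem 1.1 (Characterization of Pseudo-Arbitrage, [12, Theorem 1.2]).** *A portfolio is a pseudo-arbitrage on $K$ if and only if it is generated by a concave function on $K$ that is bounded away from zero and is not affine.*

The exposure of a long-only portfolio lies in $P$. Conversely, long-only constant weights $w$ that involve at least two stocks are generated by $\prod_ip_i^{w_i}$ and form a pseudo-arbitrage on every $K$. Thus the long-only answer is $P$, apart from vertices occupied by a single stock.

If the loadings are affinely independent, fixing the exposure fixes the weights. In that case [12, Corollary 2.1] says that short selling adds nothing. With fewer factors the weights can move while the exposure stays fixed, and the question is whether this freedom allows a pseudo-arbitrage to leave $P$.

### 1.4 Summary of the main results

For a face $F$ of $P$, let $I(F)=\{i:f_i\in F\}$. Call an affine function $\ell$ on $\mathbb R^r$ a *sum of squares on $F$* if there are affine functions $\ell_j$ with $\ell(f_i)=\sum_j\ell_j(f_i)^2$ for all $i\in I(F)$. The (first) *theta body* [5] of the loadings on $F$ is
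$$
\Theta(F)=\{m\in\operatorname{aff}F:\ \ell(m)\ge0\text{ for every affine $\ell$ that is a sum of squares on }F\}.
$$
It is closed and convex, and $F\subset\Theta(F)\subset\Theta(P)$.

**1. Characterization of Attainable Exposures.** The theta body takes the place of the convex hull.

**Theorem 1.2 (Theta Body Characterization).** *As $K$ ranges over all market state spaces and $F$ over the faces of $P$,*
$$
\bigcup_K\mathcal E(K)=\bigcup_{F:\ |I(F)|\ge2}\operatorname{ri}\Theta(F).
$$
*In particular, this set has closure $\Theta(P)$. Given a point $m$ of this set and any $p^0\in\Delta^{(n)}$, the exposure $m$ is attainable on every sufficiently small state space containing $p^0$.*

The loadings are called *two-level* if, for each facet of $P$, the loadings off that facet lie on a single hyperplane parallel to it.

**Corollary 1.1 (When Short Selling Adds Nothing).** *The inclusion $\mathcal E(K)\subset P$ holds for every $K$ if and only if the loadings are two-level. It fails for some $K$ whenever there are more than $2^r$ distinct loadings.*

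**2. The Exact One-Factor Threshold.** For $R>0$, let
$$
B_R(p^0)=\{p\in\Delta^{(n)}:\operatorname{osc}\log(p/p^0)<R\}.
$$
This is the ball of Hilbert's projective metric. It consists of the states in which each ratio of two capitalizations differs from its value at $p^0$ by a factor less than $e^R$.

**Theorem 1.3 (Critical Radius).** *Let $r=1$, with loadings $\beta_1,\dots,\beta_n$, and let $m\notin[\min_i\beta_i,\max_i\beta_i]$. Put*
$$
R^*(m)=\min_{c_0,c_1\in\mathbb R}\ \max_{1\le i\le n}\big|\log|\beta_i-m|-c_0-c_1\beta_i\big| .
$$
*For every $p^0\in\Delta^{(n)}$ and $R>0$,*
$$
m\in\mathcal E(B_R(p^0))\iff R<R^*(m).
$$
*When $R<R^*(m)$, the pseudo-arbitrage can be chosen to hold only three stocks, with a short position in the one of intermediate loading.*

For example, suppose that all betas lie in $[\frac12,\frac32]$. Then no beta-neutral pseudo-arbitrage exists once $e^R\ge1.078$, however many stocks are traded (Section 6.2).

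**3. A Square-Root Law for Barycentric Scaling.** Let $D\subset\Delta^{(n)}$ be nonempty, open and convex. For $0<\varepsilon<1$, let $K_\varepsilon=\varepsilon D+(1-\varepsilon)\mathbf 1/n$ be its barycentric scaling. The choice $D=\Delta^{(n)}$ gives the shrunken simplices of [12]. Define $Q(w)=\sum_iw_if_if_i^{\top}$ and
$$
W=\Big\{w\in\mathbb R^n:\ \sum_iw_i=0,\ \ \sum_iw_if_i=0,\ \ n\sup_{p,q\in D}\langle w,p-q\rangle\le1\Big\}.
$$

**Theorem 1.4 (Square-Root Law).** *Suppose that no convex polynomial of degree exactly two vanishes at all the loadings. Then, in the Hausdorff distance,*
$$
\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,\mathcal E(K_\varepsilon)=\mathcal L:=\{M\in\mathbb R^r:\ 2MM^{\top}\preceq Q(w)\text{ for some }w\in W\}.
$$
*The set $\mathcal L$ is a compact neighborhood of the origin.*

The hypothesis holds whenever some loading lies in the interior of $P$. Solvency alone would allow exposures of order $1/\varepsilon$, because $q/p=\mathbf 1+O(\varepsilon)$ on $K_\varepsilon$.

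## 2 Constant Exposures and Generating Functions

This section shows that a constant exposure is a symmetry of the generating function, and gives a way to build generating functions with that symmetry.

Let $\mathcal C(K)=\{x\in(0,\infty)^n:[x]\in K\}$. We extend $\Phi$ to this cone homogeneously of degree one and put $\pi(x)=\pi([x])$. Then (1.1) holds on $\mathcal C(K)$. Hence the extension is concave and has the supergradient $\Phi(x)\pi(x)/x$ at $x$.

### 2.1 Bounded Downside and Concavity

We begin with a leverage bound. Let $p\in\Delta^{(n)}$ and $w\in H$, and suppose that $\langle w,q/p\rangle>0$ for all $q\in H$ with $|q-p|<\delta$. Testing at $q=p\pm\frac\delta2(e_i-p)$ gives $|w_i/p_i-1|<2/\delta$, so
$$
|w_i|\le1+2/\delta,\qquad i=1,\dots,n. \tag{2.1}
$$

The next lemma applies the construction of [9, Proposition 4] to strategies with memory.

**Lemma 2.1 (Removal of Memory).** *Let $C\subset H$ be closed and let $p^0\in K$. Suppose that a strategy assigns a portfolio vector in $C$ to each finite path in $K$ starting at $p^0$, and that its relative value is at least $c>0$ along all these paths. Then some map $\pi:K\to C$ is generated by a bounded concave function $\Phi\ge c$. If the strategy is itself a portfolio map, then $\pi$ is that map.*

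*Proof.* Let $\Phi(q)$ be the infimum of the terminal value over paths from $p^0$ to $q$ with at least one step. It is an infimum of affine functions of $q$. Thus it is concave and bounded above on $K$, and $\Phi\ge c$.

Fix $p\in K$ and choose paths ending at $p$ whose values $V_k$ tend to $\Phi(p)$. Let $w^k\in C$ be the vectors chosen at their ends. Adding one step gives $V_k\langle w^k,q/p\rangle\ge\Phi(q)>0$ for all $q\in K$. By (2.1) the sequence $(w^k)$ is bounded. Any limit point $\pi(p)$ lies in $C$ and satisfies (1.1). ∎

*Remark 2.1.* Take $C=\{w\in H:\sum_iw_if_i=m\}$. The impossibility proofs for Theorems 1.3 and 1.4 use only the conclusion of Lemma 2.1. They therefore apply to every history-dependent strategy with exposure $m$ whose relative value is uniformly bounded away from zero. The same holds for Theorem 1.2 if the restriction $|I(F)|\ge2$ is dropped.

### 2.2 Exposures as Symmetries

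We regularize in logarithmic coordinates. Let $\rho_\eta$ be a smooth probability density supported in the ball of radius $\eta$ about $0\in\mathbb R^n$, and set
$$
\Phi_\eta(x)=\int\Phi(xe^{z})\rho_\eta(z)\,dz. \tag{2.2}
$$
Let $K'$ be open and convex with $\overline{K'}\subset K$. For small $\eta$, the function $\Phi_\eta$ is smooth, positive, concave and homogeneous of degree one on $\mathcal C(K')$. It converges there to $\Phi$ as $\eta\downarrow0$.

**Lemma 2.2 (Symmetry, Positivity and Rigidity).** *Let $\Phi$ generate $\pi$ on $K$. Suppose that $a\in\mathbb R^n$ satisfies $\langle\pi(p),a\rangle=0$ for all $p\in K$.*

(i) *The function $\tau\mapsto\Phi(xe^{\tau a})$ is constant on every interval on which $xe^{\tau a}\in\mathcal C(K)$.*

(ii) *For every $p\in K$, we have $\langle\pi(p),a^2\rangle\ge0$.*

(iii) *If $\langle\pi(p),a^2\rangle=0$ for all $p\in K$, then $a_i\pi_i(p)=0$ for all $i$ and all $p\in K$.*

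*Proof.* The function $h(\tau)=\Phi(xe^{\tau a})$ is locally Lipschitz. Put $w=\pi(xe^{\tau a})$. For small $s$ of either sign, (1.1) gives
$$
h(\tau+s)\le h(\tau)\langle w,e^{sa}\rangle=h(\tau)\Big(1+\frac{s^2}{2}\langle w,a^2\rangle+O(s^3)\Big).
$$
Hence $h'=0$ wherever it exists, which proves (i). The left side is then equal to $h(\tau)$, which proves (ii).

Under the hypothesis of (iii), part (i) applies to both $a$ and $a^2$. These symmetries pass to $\Phi_\eta$, so on $\mathcal C(K')$,
$$
\langle\nabla\Phi_\eta(x),ax\rangle=0,\qquad\langle\nabla\Phi_\eta(x),a^2x\rangle=0 .
$$
Differentiating the first identity gives
$$
\nabla^2\Phi_\eta(x)\,(ax)=-a\nabla\Phi_\eta(x). \tag{2.3}
$$
Pairing (2.3) with $ax$ and using the second identity, we find $\langle\nabla^2\Phi_\eta(x)(ax),ax\rangle=0$. The Hessian is negative semidefinite, so it annihilates $ax$. By (2.3), $a_i\partial_i\Phi_\eta=0$ for every $i$.

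Let $\eta\downarrow0$. Since $K'$ is arbitrary, $\Phi$ is locally independent of $x_i$ whenever $a_i\ne0$. For such $i$, the $i$-th coordinate of the supergradient $\Phi(x)\pi(x)/x$ vanishes. ∎

The quantity in (ii) is twice Fernholz's excess growth rate [4] for a shock in the direction $a$. A portfolio that does not change its exposure after such a shock cannot recover a volatility loss in that direction.

### 2.3 The Signed Tilting Construction

All of our portfolios come from the following proposition. For nonnegative $y$ it is the usual exponential tilting to a prescribed mean [2]. For signed $y$ we follow a local minimum, since a positive global minimum may not exist.

**Proposition 2.1 (Signed Tilting).** *Let $y\in\mathbb R^n$ and $m\in\mathbb R^r$. Let $L\ne\{0\}$ be a linear subspace of $\mathbb R^r$ that contains $f_i-m$ whenever $y_i\ne0$. Put*
$$
G(p,\tau)=\sum_iy_ip_ie^{\langle\tau,f_i-m\rangle},\qquad\tau\in L .
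$$
*Suppose that $\tau(\cdot):\overline K\to L$ is continuous and that, for each $p\in\overline K$, the function $G(p,\cdot)$ has positive value, zero gradient and positive definite Hessian at $\tau(p)$. Then*
$$
\pi_i(p)=\frac{y_ip_ie^{\langle\tau(p),f_i-m\rangle}}{G(p,\tau(p))}
$$
*is a pseudo-arbitrage on $K$ with constant exposure $m$.*

*Proof.* The vanishing of the gradient says that the exposure is $m$. Put $\Phi(p)=G(p,\tau(p))$. By compactness, $\Phi$ is bounded away from zero.

Fix $p\in K$. There is a ball $B\subset L$ about $\tau(p)$ such that, for all $q$ near $p$, the function $G(q,\cdot)$ is convex on $B$ and $\tau(q)\in B$. Hence $\Phi(q)=\min_{\tau\in B}G(q,\tau)$ near $p$. So $\Phi$ is locally a minimum of linear functions, and it is therefore concave on $K$. The linear function $G(\cdot,\tau(p))$ supports $\Phi$ at $p$ locally, hence globally. This is (1.1).

Suppose that $\Phi$ were affine, say $\Phi(p)=\langle c,p\rangle$. Then all the supporting functions would coincide with $\Phi$, so $y_ie^{\langle\tau(p),f_i-m\rangle}=c_i$. The identity $\sum_ic_ip_i(f_i-m)=0$ on the open set $K$ would force $c_i(f_i-m)=0$ for every $i$. The Hessian $\sum_ic_ip_i(f_i-m)(f_i-m)^\top$ would then vanish, a contradiction. Theorem 1.1 completes the proof. ∎

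## 3 Geometric Characterization of Attainable Exposures

Lemma 2.2 requires the signed covariance matrix of the loadings to be positive semidefinite, while Proposition 2.1 needs it to be positive definite. The rigidity statement in Lemma 2.2(iii) closes this gap.

### 3.1 A Semidefinite Alternative

The following is a strict form of the duality between moments and sums of squares in [5, Section 2].

**Lemma 3.1 (Moments or Squares).** *Let $F$ be a face of positive dimension, let $m\in\operatorname{aff}F$, and put $L=\operatorname{aff}F-m$.*

(a) *If $m\in\operatorname{ri}\Theta(F)$, there is $w\in H$, supported on $I(F)$, such that $\sum_iw_if_i=m$ and $\sum_iw_i(f_i-m)(f_i-m)^\top$ is positive definite on $L$.*

(b) *If $m\notin\operatorname{ri}\Theta(F)$, there is an affine function $\ell$ that is a sum of squares on $F$, vanishes at $m$, and does not vanish identically on $F$.*

*Proof.* Identify $\operatorname{aff}F$ with $\mathbb R^d$ so that $m=0$. The vectors $g_i=(1,f_i)$, $i\in I(F)$, span $\mathbb R^{d+1}$. Consider the linear space of symmetric matrices
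$$
\mathcal S=\Big\{\sum_{i\in I(F)}w_ig_ig_i^\top:\ \sum_{i\in I(F)}w_if_i=0\Big\}.
$$
If $\mathcal S$ contains a positive definite matrix, normalizing its top left entry gives a vector $w$ as in (a).

Otherwise, separation gives a nonzero $A\succeq0$ orthogonal to $\mathcal S$. The vector $(g_i^\top Ag_i)_{i\in I(F)}$ is then orthogonal to every $w$ with $\sum_iw_if_i=0$. It therefore equals $(\ell(f_i))_{i\in I(F)}$ for a linear function $\ell$. It is nonzero because the $g_i$ span. Decomposing $A$ into rank-one matrices shows that $\ell$ is as in (b).

So at least one of the two objects exists. A function $\ell$ as in (b) is nonnegative on $\Theta(F)$, is not constant there, and vanishes at $m$. Its existence therefore implies $m\notin\operatorname{ri}\Theta(F)$.

Given $w$ as in (a), we have $\sum_iw_i\ell_j(f_i)^2\ge0$ for every affine $\ell_j$. Hence $\ell(m)=\sum_iw_i\ell(f_i)\ge0$ for every affine $\ell$ that is a sum of squares on $F$, and so $m\in\Theta(F)$. The map $w\mapsto\sum_iw_ig_i$ is onto and positive definiteness is an open condition, so the same argument applies to all nearby points of $\operatorname{aff}F$. The existence of $w$ therefore implies $m\in\operatorname{ri}\Theta(F)$. Both assertions follow. ∎

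### Proof of the Theta Body Characterization

*Proof of Theorem 1.2.* (*Sufficiency*) Let $m\in\operatorname{ri}\Theta(F)$ with $|I(F)|\ge2$. If $F$ is a vertex, equal weights on $I(F)$ attain $m$ on every state space.

Otherwise take $w$ and $L$ from Lemma 3.1(a), and put $y=w/p^0$. At $(p,\tau)=(p^0,0)$, the function $G$ of Proposition 2.1 has value one, zero gradient in $\tau$ and positive definite Hessian in $\tau$. The implicit function theorem provides the required map $\tau(p)$ near $p^0$. Hence $m$ is attainable on all small state spaces containing $p^0$.

(*Necessity*) Let $\pi$ be a pseudo-arbitrage with exposure $m$. It has a concave generating function by Lemma 2.1. Call stock $i$ *held* if $\pi_i\not\equiv0$. At least two stocks are held, since a portfolio fully invested in one stock has bounded relative value. Let $F$ be the smallest face of $P$ containing the loadings of all held stocks. Then $|I(F)|\ge2$ and $m\in\operatorname{aff}F$. If $F$ is a vertex, we are done.

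Suppose that $\dim F\ge1$ and $m\notin\operatorname{ri}\Theta(F)$. Take $\ell$ from Lemma 3.1(b), with $\ell(f_i)=\sum_j\ell_j(f_i)^2$ for $i\in I(F)$. Define $a^j\in\mathbb R^n$ by $a^j_i=\ell_j(f_i)-\ell_j(m)$. Then $\langle\pi(p),a^j\rangle=0$ for all $p$, and
$$
0=\ell(m)=\sum_i\pi_i(p)\ell(f_i)=\sum_j\Big(\ell_j(m)^2+\big\langle\pi(p),(a^j)^2\big\rangle\Big).
$$
By Lemma 2.2(ii) all the terms on the right are nonnegative, so they all vanish for every $p$. Lemma 2.2(iii) now gives $\ell_j(f_i)=0$ for every $j$ and every held stock $i$.

Thus the held loadings lie in $F\cap\{\ell=0\}$. This is a proper face of $F$, since $\ell$ is nonnegative and not identically zero on $F$. This contradicts the minimality of $F$. ∎

*Proof of Corollary 1.1.* By Theorem 1.2, all attainable exposures lie in $P$ if and only if $\Theta(P)=P$. Gouveia, Parrilo and Thomas [5, Section 4] proved that the first theta body of a finite set equals its convex hull if and only if the set is two-level. They also proved that such a set in $\mathbb R^r$ is affinely equivalent to a subset of $\{0,1\}^r$. ∎

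## 4 The Geometry of the One-Factor Threshold

We now fix the state space and prove Theorem 1.3. Put $b_i=|\beta_i-m|>0$. The numbers $\beta_i-m$ have a common sign, so the constraint becomes $\langle\pi,b\rangle\equiv0$. We may therefore take the loadings to be $b_i$ and the target exposure to be zero. By Assumption 1.1, $\operatorname{osc}b>0$.

### 4.1 Reduction to Triples

Define the seminorm
$$
N(\theta)=\min_{c_0,c_1\in\mathbb R}\|\theta-c_0\mathbf 1-c_1b\|_\infty=\tfrac12\min_{\tau\in\mathbb R}\operatorname{osc}(\theta-\tau b).
$$
Then $R^*:=R^*(m)=N(\log b)$. Given a triple $b_i<b_j<b_k$, write $b_j=\alpha b_i+(1-\alpha)b_k$. For $g:(0,\infty)\to\mathbb R$, set
$$
J_{ijk}(g)=g(b_j)-\alpha g(b_i)-(1-\alpha)g(b_k).
$$
This is nonnegative when $g$ is concave, and positive when $g$ is strictly concave. The next fact is classical in Chebyshev approximation [1].

**Lemma 4.1 (Three-Point Formula).** *We have $N(g(b))=\frac12\max_{b_i<b_j<b_k}|J_{ijk}(g)|$, where an empty maximum is zero.*

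*Proof.* On one or two distinct nodes, affine interpolation is exact. On three distinct nodes, $J_{ijk}$ spans the annihilator of the affine functions and has $\ell^1$-norm two. The best uniform error there is thus $|J_{ijk}(g)|/2$. By Helly's theorem, the planar strips $\{(c_0,c_1):|g(b_i)-c_0-c_1b_i|\le\delta\}$ have a common point if any three of them do. ∎

### 4.2 A Segment Obstruction

**Lemma 4.2 (Centering a Segment).** *Let $R>0$ and $R\ge R^*$. For all $T>0$ and $0\le s\le T$,*
$$
N\big(\log(\mathbf 1+sb)-\tfrac12\log(\mathbf 1+Tb)\big)<R/2 .
$$

*Proof.* Put $h(z)=\log(1+Tz)$ and $g(z)=\log(1+sz)-\frac12h(z)$. The second derivative of $\log(1+sz)$ in $z$ is $-s^2/(1+sz)^2$. It decreases in $s$ and is strictly larger than $-1/z^2$. Hence $\frac12h+g$ and $\frac12h-g$ are concave, and $\log-h$ is strictly concave. For every triple,
$$
|J_{ijk}(g)|\le\tfrac12J_{ijk}(h)<\tfrac12J_{ijk}(\log)\le R^*\le R .
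$$
Lemma 4.1 gives the claim. If there are no triples, the seminorm is zero. ∎

### Proof of the Critical Radius Theorem

*Proof of Theorem 1.3.* Write $K=B_R(p^0)$.

(*Necessity*) Suppose that $R\ge R^*$ and that $\pi$ is a pseudo-arbitrage on $K$ with $\langle\pi,b\rangle\equiv0$. By Lemma 2.1 it has a generating function $\Phi$ that is bounded above and away from zero on $K$.

*Step 1: Extension along the factor.* The set $\log\mathcal C(K)$ is convex, so each curve $\tau\mapsto xe^{\tau b}$ meets $\mathcal C(K)$ in an interval of parameters. By Lemma 2.2(i), the formula $\widetilde\Phi(xe^{\tau b})=\Phi(x)$, for $x\in\mathcal C(K)$, consistently defines a homogeneous function on
$$
\widetilde{\mathcal C}=\bigcup_{\tau\in\mathbb R}e^{\tau b}\,\mathcal C(K)=\{p^0e^\theta:N(\theta)<R/2\}.
$$
It is concave on each of the open convex cones $e^{\tau b}\mathcal C(K)$. It is therefore concave along every line segment contained in $\widetilde{\mathcal C}$.

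If $\operatorname{osc}(\theta-\tau b)<R$, then $|\tau|\le(R+\operatorname{osc}\theta)/\operatorname{osc}b$. Consequently $\widetilde\Phi(p^0e^\theta)$ is bounded above and away from zero on every bounded subset of $\{N<R/2\}$.

*Step 2: Monotonicity along a segment.* For $T\ge1$, put
$$
x_s=p^0(\mathbf 1+sb)(\mathbf 1+Tb)^{-1/2},\qquad0\le s\le T .
$$
By Lemma 4.2 this segment lies in $\widetilde{\mathcal C}$. Write $x_0=xe^{\tau b}$ with $x\in\mathcal C(K)$. For small $s>0$, (1.1) gives
$$
\widetilde\Phi(x_s)=\Phi\big(x(\mathbf 1+sb)\big)\le\Phi(x)\langle\pi(x),\mathbf 1+sb\rangle=\widetilde\Phi(x_0).
$$
By concavity along the segment, $\widetilde\Phi(x_T)\le\widetilde\Phi(x_0)$.

*Step 3: Contradiction.* By homogeneity, the last inequality reads
$$
T\,\widetilde\Phi\big(p^0(b+\mathbf 1/T)^{1/2}\big)\le\widetilde\Phi\big(p^0(b+\mathbf 1/T)^{-1/2}\big).
$$
By Step 1, both values of $\widetilde\Phi$ stay between positive constants as $T\to\infty$. This is impossible.

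(*Sufficiency*) Let $R<R^*$. By Lemma 4.1 we may relabel the stocks so that $b_1<b_2<b_3$ and $J_{123}(\log)=2R^*$. With $b_2=\alpha b_1+(1-\alpha)b_3$, this means $b_1^\alpha b_3^{1-\alpha}=e^{-2R^*}b_2$. Put $z=p/p^0$ and
$$
G(p,\tau)=\alpha z_1e^{\tau b_1}-e^{-R^*}z_2e^{\tau b_2}+(1-\alpha)z_3e^{\tau b_3}.
$$
Let $\zeta=z_1^\alpha z_3^{1-\alpha}$ and $\varrho=e^{-R^*}z_2/\zeta$. On $\overline K$ we have $|\log(z_2/\zeta)|\le R<R^*$, so
$$
e^{-2R^*}<\varrho<1 .
$$

We use the weighted arithmetic-geometric mean inequality twice, as is standard in geometric programming [3]. First, $G(p,\tau)\ge(1-\varrho)\zeta e^{\tau b_2}>0$ for all $\tau$. Second, the function
$$
e^{-\tau b_2}\partial_\tau G=\alpha b_1z_1e^{\tau(b_1-b_2)}+(1-\alpha)b_3z_3e^{\tau(b_3-b_2)}-b_2\varrho\zeta
$$
has minimum $b_2\zeta(e^{-2R^*}-\varrho)<0$ over $\tau\in\mathbb R$.

This function is strictly convex and tends to infinity in both directions, so it has exactly two zeros, both simple. The larger zero $\tau(p)$ depends continuously on $p\in\overline K$, and $\partial_\tau^2G>0$ there. Proposition 2.1 yields a pseudo-arbitrage that is long stocks 1 and 3 and short stock 2. ∎

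## 5 Attainable Exposures under Barycentric Scaling

Throughout this section we assume the hypothesis of Theorem 1.4. Let $\mathcal A\subset\mathbb R^n$ be the space of vectors $(\ell(f_i))_{i=1}^n$ with $\ell$ affine. Put $Z=nD-\mathbf 1$, an open convex subset of $\mathbf 1^\perp$. Then
$$
K_\varepsilon=\{(\mathbf 1+\varepsilon z)/n:z\in Z\}.
$$
The set $Z-Z+\mathcal A$ is an open convex neighborhood of the origin in $\mathbb R^n$, and its polar is $W$. Hence $W$ is compact and convex, and $\mathcal L$ is compact.

There is $w^0\in W$ with $Q(w^0)\succ0$. Otherwise some nonzero $A\succeq0$ would be orthogonal to $Q(\mathcal A^\perp)$, which gives $(f_i^\top Af_i)_i\in\mathcal A$ and contradicts the hypothesis. In particular, $\mathcal L$ is a neighborhood of the origin.

### 5.1 Construction of Large Exposures

**Proposition 5.1 (Inner Bound).** *If $w\in W$ and $Q(w)\succ2MM^\top$, then $M/\sqrt\varepsilon\in\mathcal E(K_\varepsilon)$ for all sufficiently small $\varepsilon$.*

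*Proof.* Write $Q=Q(w)$ and $\kappa=M^\top Q^{-1}M$, so that $2\kappa<1$. The range of $\langle w,z\rangle$ over $\overline Z$ has length at most one. We can therefore choose $c$ so that $s(z)=c+\langle w,z\rangle$ satisfies $s>0$ and $2\kappa s<1$ on $\overline Z$.

In Proposition 2.1 take $L=\mathbb R^r$, $m=M/\sqrt\varepsilon$ and $y=nw/\varepsilon+c\mathbf 1$. With $p=(\mathbf 1+\varepsilon z)/n$ and $\tau=\sqrt\varepsilon\,\nu$,
$$
G=e^{-\langle\nu,M\rangle}\sum_i\Big(\frac{w_i}\varepsilon+\frac cn\Big)(1+\varepsilon z_i)\,e^{\sqrt\varepsilon\langle\nu,f_i\rangle}.
$$
Since $w\perp\mathcal A$, this is a smooth function of $(\sqrt\varepsilon,z,\nu)$, including at $\varepsilon=0$. There it equals
$$
G_0(z,\nu)=e^{-\langle\nu,M\rangle}\big(s(z)+\tfrac12\nu^\top Q\nu\big).
$$

Put $k=2s/(1+\sqrt{1-2\kappa s})$. Then $k>0$, $k=s+\kappa k^2/2$ and $\kappa k<1$. At $\nu=kQ^{-1}M$ we obtain
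$$
G_0=ke^{-\kappa k}>0,\qquad\nabla_\nu G_0=0,\qquad\nabla^2_\nu G_0=e^{-\kappa k}(Q-kMM^\top)\succ0 .
$$
By the implicit function theorem and the compactness of $\overline Z$, this continuous family of positive nondegenerate local minima persists for small $\varepsilon$. Proposition 2.1 applies. ∎

### 5.2 Analytical Mechanism: Concavity along a Parabola

In logarithmic coordinates, the segment used in Section 4 is a parabola to second order. For several factors we work with such a parabola directly.

**Proposition 5.2 (Outer Bound).** *The sets $\sqrt\varepsilon\,\mathcal E(K_\varepsilon)$ are uniformly bounded. If $m_\varepsilon\in\mathcal E(K_\varepsilon)$ and $\sqrt\varepsilon\,m_\varepsilon\to M$ along a sequence $\varepsilon\downarrow0$, then $M\in\mathcal L$.*

*Proof.* Let $\pi$ attain $m_\varepsilon$ on $K_\varepsilon$, and let $\Phi$ generate $\pi$. Applying Lemma 2.2(ii) to each factor gives $|m_\varepsilon|^2\le\sum_i\pi_i(p)|f_i|^2$. At $p=(\mathbf 1+\varepsilon z)/n$, with $z\in Z$ fixed, the right side is $O(1/\varepsilon)$ by (2.1). This proves the first claim. For the second, suppose that $M\notin\mathcal L$.

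*Step 1: Choice of a path.* The closed convex set $Q(W)-\{X:X\succeq0\}$ does not contain $2MM^\top$. Separation gives $A\succeq0$ such that, with $u=(f_i^\top Af_i)_i$,
$$
2M^\top AM>\max_{w\in W}\langle w,u\rangle\ge0 .
$$
Normalize so that $M^\top AM=1$, and choose $\Lambda>1$ with $\frac{\Lambda^2}2\max_{w\in W}\langle w,u\rangle<1$. By polarity, $\frac{\Lambda^2}2u\in Z-Z+\mathcal A$. Hence there are $z^0\in Z$ and $a\in\mathcal A$ such that
$$
z(\lambda):=z^0-\tfrac{\lambda^2}2(u+a)\in Z,\qquad0\le\lambda\le\Lambda .
$$
These choices do not depend on $\varepsilon$.

*Step 2: Regularization.* Uniformly in $\lambda$, we have $[e^{\varepsilon z(\lambda)}]=(\mathbf 1+\varepsilon z(\lambda))/n+O(\varepsilon^2)$. So for some $c>0$ and all small $\varepsilon$, these points are centers of balls of radius $2c\varepsilon$ contained in $K_\varepsilon$. Apply (2.2), taking for $K'$ the open $c\varepsilon$-neighborhood of their convex hull, with $\eta=\eta(\varepsilon)$ small enough.

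Put $U(\theta)=\Phi_\eta(e^\theta)$, and write $U_\xi$ for its derivative in the direction $\xi$. The vector $\nabla U/U$ is the portfolio generated by $\Phi_\eta$ on $K'$. By (2.1),
$$
\varepsilon|\nabla U|\le CU\qquad\text{at the points }\theta=\varepsilon z(\lambda), \tag{5.1}
$$
where $C$ does not depend on $\varepsilon$ or $\lambda$.

For $v\in\mathcal A$, the number $\bar v=\langle\pi(p),v\rangle$ is independent of $p$. Lemma 2.2(i), applied to $v-\bar v\mathbf 1$, and homogeneity give the first relation below. Differentiating it gives the second, and the third is the concavity of $\Phi_\eta$:
$$
U_v=\bar vU,\qquad U_{v\xi}=\bar vU_\xi,\qquad U_{\xi\xi}\le U_{\xi^2}\qquad(v\in\mathcal A,\ \xi\in\mathbb R^n). \tag{5.2}
$$

*Step 3: A differential inequality.* Write $A=\sum_jd_jd_j^\top$ and $v^j=(\langle d_j,f_i\rangle)_i\in\mathcal A$, so that $\sum_j(v^j)^2=u$. Put $\gamma_j=\sqrt\varepsilon\,\overline{v^j}=\sqrt\varepsilon\langle d_j,m_\varepsilon\rangle$. Then $\sum_j\gamma_j^2\to M^\top AM=1$.

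Apply the inequality in (5.2) to the vectors
$$
\xi^j=\sqrt\varepsilon\,v^j+\varepsilon\lambda\gamma_ju
$$
and sum over $j$. We have $\sum_j(\xi^j)^2=\varepsilon u+O(\varepsilon^{3/2})$. Using (5.1) and the identities in (5.2), we obtain at $\theta=\varepsilon z(\lambda)$
$$
\Big(\sum_j\gamma_j^2\Big)\big(U+2\varepsilon\lambda U_u+\varepsilon^2\lambda^2U_{uu}\big)\le\varepsilon U_u+O(\sqrt\varepsilon)\,U .
$$
Dividing by $\sum_j\gamma_j^2$ and using (5.1) again gives
$$
U+2\varepsilon\lambda U_u+\varepsilon^2\lambda^2U_{uu}-\varepsilon U_u\le\delta_\varepsilon U, \tag{5.3}
$$
where $\delta_\varepsilon\ge0$ does not depend on $\lambda\in[0,\Lambda]$ and $\delta_\varepsilon\to0$.

*Step 4: Contradiction.* Let $\chi(\lambda)=\exp(-\lambda+\varepsilon\bar a\lambda^2/2)$ and $h(\lambda)=\chi(\lambda)U(\varepsilon z(\lambda))>0$. Both $Y=U$ and $Y=U_u$ satisfy $Y_a=\bar aY$. Along the path they therefore satisfy
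$$
(\chi Y)'=-\chi\,(Y+\varepsilon\lambda Y_u).
$$
It follows that $h'(0)=-h(0)$ and that $h''$ equals $\chi$ times the left side of (5.3). Hence $h''\le\delta_\varepsilon h$.

The function $\psi=h'/h$ thus satisfies $\psi(0)=-1$ and $\psi'\le\delta_\varepsilon-\psi^2$. When $\delta_\varepsilon<1$, this gives $\psi\le-1$ and $\psi'\le-(1-\delta_\varepsilon)\psi^2$ on $[0,\Lambda]$. The positive function $-1/\psi$ then starts at one and has derivative at most $-(1-\delta_\varepsilon)$. So $\Lambda(1-\delta_\varepsilon)<1$, which fails for small $\varepsilon$ because $\Lambda>1$. ∎

### Proof of the Square-Root Law

*Proof of Theorem 1.4.* By Proposition 5.2, the sets $\sqrt\varepsilon\,\mathcal E(K_\varepsilon)$ eventually lie in any given neighborhood of $\mathcal L$.

Conversely, let $2MM^\top\preceq Q(w)$ with $w\in W$, and let $0<\delta<1$. Then
$$
Q\big((1-\delta)w+\delta w^0\big)\succ2(1-\delta)^2MM^\top .
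$$
By Proposition 5.1, $(1-\delta)M\in\sqrt\varepsilon\,\mathcal E(K_\varepsilon)$ for all small $\varepsilon$. Apply this to a finite $\delta$-net of the compact set $\mathcal L$, and let $\delta\downarrow0$. ∎

## 6 Examples

### 6.1 Sectors, Circles and Graphs

**Sectors.** Loadings that record the sector of each stock are the vertices of a simplex, so they are two-level. Applying Corollary 1.1 to one sector and its complement shows that no pseudo-arbitrage holds a constant negative total weight in a sector, however it trades inside that sector.

**A circle.** Let $n\ge5$ distinct loadings lie on the unit circle. A quadratic polynomial that vanishes at five points of the circle vanishes on the whole circle. Hence every affine function that is a sum of squares on $P$ is nonnegative on the disc. Conversely, $1-\langle e,f_i\rangle=\frac12|f_i-e|^2$ for every unit vector $e$. Thus $\Theta(P)$ is the closed disc. By Theorem 1.2 the attainable exposures form exactly the open disc, while long-only portfolios stay in the inscribed polygon.

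**Graphs.** If the loadings are the indicator vectors of the stable sets of a graph, then $\Theta(P)$ is Lovász's theta body of that graph [5, Section 3]. The supremum of the total exposure $\sum_jm_j$ is then the independence number for long-only portfolios, and the Lovász number for long-short pseudo-arbitrages. For the five-cycle these numbers are $2$ and $\sqrt5$ [8].

### 6.2 Beta-Neutral Portfolios

Let $\beta=(\frac12,1,\frac32)$. Lemma 4.1 gives $R^*(0)=\frac14\log\frac43$. So a beta-neutral pseudo-arbitrage exists on $B_R(p^0)$ exactly when
$$
e^R<(4/3)^{1/4}\approx1.075 .
$$
Solvency is a much weaker requirement. The beta-neutral constant weights $(\frac32,0,-\frac12)$ are bankruptcy-proof whenever $e^R\le\sqrt3$.

Adding stocks helps very little. On $[\frac12,\frac32]$, the largest gap between the logarithm and its chord occurs at $1/\log3$ and is less than $0.1485$. Hence $R^*(0)<0.0743$, and so $e^{R^*(0)}<1.078$, for any number of stocks with betas in this interval.

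Finally, take the same three betas and $D=\Delta^{(3)}$. Then $W=\{c(1,-2,1):|c|\le\frac19\}$ and $Q(c(1,-2,1))=c/2$, so $\mathcal L=[-\frac16,\frac16]$. The extreme attainable betas on the shrunken simplex are therefore asymptotic to $\pm1/(6\sqrt\varepsilon)$.

## 7 Conclusion

The failure of constant short weights found in [12] is the simplex case of a general rule. A constant exposure is a symmetry of the generating function, and concavity then confines the exposure to the theta body of the loadings. Every interior point of that body is attained by tilting a fixed long-short holding.

Exposures outside the convex hull require information about the market state space. We determined the exact amount for one factor on Hilbert balls, and the leading order for several factors under barycentric scaling. The exact critical radius for several factors remains open, as does the scaling limit when the loadings lie on a convex quadric. Loadings that change over time and transaction costs are outside the model.

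## References

[1] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3 (1975), 146–158.

[3] R. J. Duffin, E. L. Peterson and C. Zener. *Geometric Programming: Theory and Application*. Wiley, 1967.

[4] E. R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

[5] J. Gouveia, P. A. Parrilo and R. R. Thomas. Theta bodies for polynomial ideals. *SIAM Journal on Optimization* 20 (2010), 2097–2118. arXiv:0809.3480.

[6] D. Itkin and M. Larsson. Robust asymptotic growth in stochastic portfolio theory under long-only constraints. *Mathematical Finance* 32 (2022), 114–171. arXiv:2009.08533.

[7] I. Karatzas and J. Ruf. Trading strategies generated by Lyapunov functions. *Finance and Stochastics* 21 (2017), 753–787.

[8] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25 (1979), 1–7.

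[9] S. Pal and T.-K. L. Wong. The geometry of relative arbitrage. *Mathematics and Financial Economics* 10 (2016), 263–293. arXiv:1402.3720.

[10] F. M. Redington. Review of the principles of life-office valuations. *Journal of the Institute of Actuaries* 78 (1952), 286–340.

[11] W. Strong. Generalizations of functionally generated portfolios with applications to statistical arbitrage. *SIAM Journal on Financial Mathematics* 5 (2014), 472–492. arXiv:1212.1877.

[12] J. Xu and X. Cui. The geometry of admissible short selling in discrete-time stochastic portfolio theory. arXiv:2606.11191, 2026.

[13] J. Xu and X. Cui. Preimage regions of symmetric separable maps on the simplex: convexity and barycentric star-shapedness. arXiv:2607.03127, 2026.

[14] J. Xu and X. Cui. Worst-case relative growth of functionally generated portfolios under restricted market-weight dynamics. arXiv:2610.41603, 2026.
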